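# Infinite split rank for almost every corner relaxation with three or more rows and more rays than rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Ahmed and Nemhauser found that on a random two-row mixed-integer program a split cut is likely to be better than a type 1 triangle cut. We show that split cuts cease to be typically sufficient at three rows. With $m\ge3$ rows and $k\ge m+1$ continuous variables, every instance of the continuous corner relaxation in an open set of full measure has an intersection cut of infinite split rank. The rank stays infinite when all disjunctions on $m-1$ integer combinations of the integer variables are allowed. Both conditions are sharp: if $m=2$ or $k\le m$, every rational instance in an open set of full measure has finite split rank. In the two-row random model, the type 1 triangle cut has split rank $\log_2k$ up to a term that is bounded in probability.

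## 1 Introduction

We study the number of rounds of split cuts needed for the mixed-integer set with $m\ge2$ rows

$$x=f+\sum_{j=1}^k r^jy_j,\qquad x\in\mathbb Z^m,\quad y\ge0, \tag{1}$$

where $f\in\mathbb R^m\setminus\mathbb Z^m$ and the rays $r^j$ are nonzero. We write $X$ for this set and $X_{LP}$ for its linear relaxation. A closed convex set $L$ is *lattice-free* if its interior contains no integer point. If $f\in\operatorname{int}(L)$ and $\psi_L$ is the gauge of $L-f$, then the intersection cut (Balas [1])

$$C_L:\qquad \sum_{j=1}^k\psi_L(r^j)\,y_j\ge1 \tag{2}$$

is valid for $X$. The simplest choices of $L$ are the splits $\pi_0\le\pi x\le\pi_0+1$ with $\pi,\pi_0$ integral. For $m=2$ another choice is a type 1 triangle, that is, an affine unimodular image of $T_1=\operatorname{conv}\{(0,0),(2,0),(0,2)\}$.

He, Ahmed and Nemhauser [15] took $m=2$ and drew $f$ and the rays at random. They found that a simple split cut is more likely to beat a type 1 triangle cut than to lose to it, in coefficients and in volume cut off. Basu, Cornuéjols and Molinaro [3] and Del Pia, Wagner and Weismantel [12] reached related conclusions on the average strength of the split closure.

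The worst case is different. Cook, Kannan and Schrijver [8] showed that a type 1 triangle cut can have infinite split rank, and Dey and Louveaux [14] proved that no other facet of a rational two-row instance does. Basu, Cornuéjols and Margot [2] and Del Pia [11] gave criteria for finite rank in any dimension. Li and Richard [17] and Dash and Günlük [9] constructed sets of infinite rank for multi-branch splits. The strongest example of this kind known to us is due to Dash, Günlük and Morán [10]. It has $m$ integer variables and resists any number of rounds of $(m-1)$-dimensional lattice cuts. For rational pure integer programs, in contrast, the split rank is finite [19], and even polynomial in the input length (Bhardwaj and Narayanan [5]).

These examples have rays that run exactly through the vertices of an integral simplex, which has probability zero in the model of [15]. One might therefore hope to extend the message of [15] to the statement that split cuts suffice for all but degenerate data. We determine when this is true.

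- If $m\ge3$ and $k\ge m+1$, it is false. Every instance in an open set of full measure has a simplex cut of infinite rank, even with respect to $(m-1)$-dimensional lattice cuts (Theorem 3). Because the set is open, this also applies to finely rounded rational data (Corollary 1).
- If $m=2$ or $k\le m$, it is true. Every rational instance in an open set of full measure has finite split rank (Theorem 4, a short consequence of [14, 19]).
- For a body fixed before the rays are drawn, the type 1 triangle cut needs $\log_2k$ rounds up to a term bounded in probability (Theorem 1). For $m\ge3$, a simplex depending only on $f$ gives infinite rank with probability exponentially close to one in $k$ (Theorem 2).

The main construction is an integral pyramid in each dimension $m\ge3$ that has no lattice-free projection and whose integer points lie in two disjoint faces. The disjointness makes the obstruction stable under perturbation of the data. An ergodic argument then finds the pyramid in almost every instance. Kontsevich and Suhov [16] used ergodicity in a similar way to study faces of integer hulls of generic cones.

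## 2 Setup

We first describe the random instances and then the two closures whose ranks we measure.

**The input model:** As in [15], but in any dimension, $\mathbf f$ is uniform on $U=(0,1)^m$, each ray is uniform on the unit sphere, and all are independent. We regard an instance as a point of $\mathbb R^{m(k+1)}$.

**Definition 1.** *For a convex set $K\subseteq X_{LP}$, the **split closure** and the **lattice closure** are*

$$SC(K)=\bigcap_{\pi\in\mathbb Z^m,\ \pi_0\in\mathbb Z}\overline{\operatorname{conv}}\{(x,y)\in K:\ \pi x\le\pi_0\text{ or }\pi x\ge\pi_0+1\},$$

$$LC(K)=\bigcap_{v\in\mathbb R^m\setminus\{0\}}\overline{\operatorname{conv}}\{(x,y)\in K:\ x\in\mathbb Z^m+\mathbb Rv\}.$$

Given integer vectors $\pi^1,\dots,\pi^{m-1}$, choose $v\neq0$ orthogonal to all of them. Then every $\pi^ix$ is an integer on $\mathbb Z^m+\mathbb Rv$. Hence $LC(K)$ satisfies all split cuts, all $(m-1)$-branch split cuts, and all $(m-1)$-dimensional lattice cuts in the sense of [10]. It also satisfies every cut derived from a lattice-free set that contains a line.

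**Definition 2.** *The **split rank** of a valid inequality is the least $t$ for which it holds on $SC^t(X_{LP})$, or $\infty$ if there is none. Its **lattice rank** is defined in the same way with $LC$. An instance has finite split rank if $SC^t(X_{LP})=\operatorname{conv}(X)$ for some $t$.*

Infinite lattice rank implies infinite split rank. Two instances are *equivalent* if they differ by reordering the rays, scaling them by positive numbers, and applying an affine unimodular map to $x$. Corresponding cuts of equivalent instances have the same ranks.

For a lattice-free polytope $L$ with $f\in\operatorname{int}(L)$, we call $b^j=f+r^j/\psi_L(r^j)$ the *boundary points*. If an integer point $p$ is a convex combination $\sum_j\lambda_jb^j$, then $y_j=\lambda_j/\psi_L(r^j)$ gives a point $(p,y)\in X$ at which (2) is tight.

## 3 Conditional Probabilities with respect to f

In this section we fix $f$ and $L$, and only the rays are random.

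### 3.1 Two rows

The rank of $C_{T_1}$ depends on how closely the rays approach the corners of $T_1$. Part (a) of the next lemma is a quantitative form of the argument of [8]. A logarithmic lower bound for a related pure integer set appears in [7].

**Lemma 1.** *Let $m=2$, $f\in U$ and $0<\epsilon\le1/2$, and let $\rho$ be the split rank of $C_{T_1}$.*

*(a) If the convex hull of the boundary points contains $f+(T_1-f)/(1+\epsilon)$, then $\rho>\log_2(1/(3\epsilon))$.*

*(b) If every boundary point satisfies $x_1+x_2\ge2\epsilon$, then $\rho\le\log_2(1/\epsilon)+6$.*

*Proof.* See Appendix A. □

**Theorem 1.** *Let $m=2$. For each $f\in U$ there is a constant $C(f)$ such that, for all $k\ge1$ and $s\ge0$,*

$$\Pr\big[\,|\rho-\log_2k|>s\ \big|\ f\,\big]\le C(f)\,2^{-s}.$$

*Proof.* All constants below depend only on $f$. The radial map from the unit circle to the boundary of $T_1$ is bi-Lipschitz. So for $\delta\le1$, the probability that a given boundary point lies within distance $\delta$ of a given vertex is between $c_1\delta$ and $c_2\delta$.

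The hypothesis of Lemma 1(a) holds if each vertex has a boundary point within distance $c_3\epsilon$. It therefore fails with probability at most $3\exp(-c_1c_3k\epsilon)$. Taking $\epsilon=2^s/(3k)$ bounds the lower tail when $2^s\le k$. When $2^s>k$, the lower tail is empty.

The hypothesis of Lemma 1(b) fails with probability at most $2c_2k\epsilon$. Taking $\epsilon=2^{6-s}/k$ bounds the upper tail for $s\ge7$. Smaller $s$ are covered by enlarging $C(f)$. □

By dominated convergence, $\rho-\log_2k$ is also bounded in probability when $f$ is random. Thus no fixed number of rounds replaces the type 1 triangle cut, but logarithmically many do.

### 3.2 Three or more rows

We say that a polytope $P\subset\mathbb R^m$ has *no lattice-free projection* if

$$(\mathbb Z^m+\mathbb Rv)\cap\operatorname{int}(P)\ne\emptyset\qquad\text{for every }v\ne0. \tag{3}$$

Nill and Ziegler [18] studied lattice-free integral polytopes of this kind. The following lemma is a version of the height argument of [8, 9, 10, 17].

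**Lemma 2.** *Let $P$ be an integral polytope with no lattice-free projection, and let $L$ be a lattice-free polytope with $f\in\operatorname{int}(L)$. If the convex hull of the boundary points contains $P$, then $C_L$ has infinite lattice rank.*

*Proof.* Lift the $N$ vertices of $P$ to points $q^1,\dots,q^N\in X$ at which (2) is tight. Let $W$ be their convex hull and $\bar q$ their average. Put

$$q_\epsilon=\epsilon(f,0)+(1-\epsilon)\bar q,\qquad 0<\epsilon\le1.$$

Each $q_\epsilon$ violates (2). We find $\theta>0$ such that, for every convex $K$ containing $W$ and $q_\epsilon$, the set $LC(K)$ contains $W$ and $q_{\theta\epsilon/N}$. The lemma then follows by induction from $q_1=(f,0)$.

If $z+sv\in\operatorname{int}(P)$ with $z\in\mathbb Z^m$, the same holds for nearby $v$. By (3) and compactness of the unit sphere, there is $\eta>0$ such that every set $\mathbb Z^m+\mathbb Rv$ contains the center $x_v$ of a ball of radius $\eta$ inside $P$. Choose $\theta\in(0,1)$ with $\frac{\theta}{1-\theta}\operatorname{diam}(P\cup\{f\})\le\eta$.

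Fix $v$, and let $x_\epsilon$ be the $x$-part of $q_\epsilon$. Then $x_v=\theta x_\epsilon+(1-\theta)x'$ for some $x'\in P$. Lifting $x'$ to $W$ gives a point $q\in K$ with $x$-part $x_v$, of the form

$$q=\theta\epsilon\,(f,0)+(1-\theta\epsilon)\sum_i\lambda_iq^i,\qquad\lambda\ge0,\quad\sum_i\lambda_i=1.$$

The points $q,q^1,\dots,q^N$ all have $x$-part in $\mathbb Z^m+\mathbb Rv$, and

$$q_{\theta\epsilon/N}=\frac1N\,q+\frac1N\sum_i\Big[1-\frac{\theta\epsilon}N-(1-\theta\epsilon)\lambda_i\Big]q^i$$

is a convex combination of them. This holds for every $v$, which proves the claim. □

With random rays, an integer point of the boundary of $L$ can be captured only if it lies in the relative interior of a facet. We therefore need a polytope satisfying (3) whose vertices all lie in such positions. The next lemma provides one. For $m=3$, it is a tetrahedron with five integer points from the classification of Blanco and Santos [6].

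**Lemma 3.** *For every $m\ge3$ there are an integral polytope $F\subset\mathbb R^{m-1}$ and a simplex $\Sigma=\operatorname{conv}\{w^1,\dots,w^{m+1}\}\subset\mathbb R^m$ with the following properties.*

*(a) The pyramid $P=\operatorname{conv}(\{0\}\cup(F\times\{3\}))$ has no lattice-free projection.*

*(b) Its base $F\times\{3\}$ lies in the relative interior of the facet $\operatorname{conv}\{w^1,\dots,w^m\}$, and its apex $0$ lies in the relative interior of the facet $\operatorname{conv}\{w^2,\dots,w^{m+1}\}$.*

*(c) Every nonzero integer point of $\Sigma$ has $x_m=3$. In particular, $\Sigma$ is lattice-free.*

*Proof.* Let $n=m-1$ and $\Gamma=\frac32\mathbb Z^n$. We construct an integral polytope $F$ and a simplex $F'\supseteq F$ in $\mathbb R^n$ such that

- (i) $F'\cap\Gamma=\emptyset$;
- (ii) $\operatorname{int}(F)$ contains a primitive integer point $o$;
- (iii) $(\Gamma+\mathbb Rv)\cap\operatorname{int}(F)\ne\emptyset$ for every $v\neq0$.

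*The case $n=2$.* Let $o=(-1,1)$ and $F=F'=o+D$, where

$$D=\operatorname{conv}\{(1,0),(0,1),(-1,-1)\}=\{x:\ x_1+x_2\le1,\ x_1-2x_2\le1,\ x_2-2x_1\le1\}.$$

Property (ii) is clear. The points of $\Gamma-o$ in $[-1,1]^2$ are $(1,\frac12)$, $(-\frac12,\frac12)$, $(-\frac12,-1)$ and $(1,-1)$. None lies in $D$, which gives (i).

The first three form a triangle whose edge midpoints $(\frac14,\frac12)$, $(-\frac12,-\frac14)$ and $(\frac14,-\frac14)$ lie in $\operatorname{int}(D)$. In every direction, some line through a vertex of this triangle meets the opposite edge. That line also meets the segment joining the midpoints of the other two edges, which gives (iii).

*The case $n\ge3$.* Write $\sigma(x)=\sum_ix_i$ and let $\mathbf 1$ be the all-ones vector. Put

$$F_0=\{x:\ x\ge-\mathbf 1,\ \sigma(x)\le-1\},\qquad a^1=ne_1-\mathbf 1,\qquad a^2=ne_2-\mathbf 1,\qquad a^0=-e_1-\mathbf 1.$$

The simplex $F_0$ has integer vertices $-\mathbf 1$ and $(n-1)e_i-\mathbf 1$. Define $F=\operatorname{conv}(F_0\cup\{a^0,a^1,a^2\})$ and

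$$F'=\Big\{x:\ x_i\ge-1\ \ (2\le i\le n),\quad (n+1)(x_1+1)\ge\sigma(x),\quad \sigma(x)+\frac{x_3+1}n\le0\Big\}.$$

Substituting the generators of $F$ shows that $F\subseteq F'$. A recession direction of $F'$ has $x_i\ge0$ for $i\ge2$, then $x_1\ge0$ by the middle inequality, and then $x=0$ by the last. So $F'$ is a simplex.

Suppose that $x\in F'\cap\Gamma$. Then $x_i\ge0$ for $i\ge2$. The middle inequality gives $x_1\ge-(n+1)/n>-3/2$, so $x_1\ge0$. This contradicts the last inequality and proves (i).

For the other two properties we use the following fact:

$$p_i=-1,\quad p_j>-1\ (j\ne i),\quad\sigma(p)\le-1,\quad v_i>0\quad\Longrightarrow\quad p+sv\in\operatorname{int}(F)\text{ for small }s>0. \tag{4}$$

To prove it, choose $a\in\{a^1,a^2\}$ with $a_i=-1$, and note that $\sigma(a)=0$. For small $\epsilon>0$, the point $p+\epsilon(p-a)$ lies in the relative interior of the facet $x_i=-1$ of $F_0$. Hence $p$ lies in the relative interior of the facet $x_i=-1$ of $\operatorname{conv}(F_0\cup\{a\})$, and (4) follows.

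Apply (4) with $p=-e_1$ and $v=\mathbf 1=p-a^0$. Then $-e_1$ lies strictly between $a^0$ and an interior point of $F$. So (ii) holds with $o=-e_1$.

For (iii), scale $v$ so that $v_i=\|v\|_\infty=1$ for some $i$. If $\sigma(v)>1$, then $-sv\in\operatorname{int}(F_0)$ for $1/\sigma(v)<s<1$, and this point lies on a line through $0\in\Gamma$. If $\sigma(v)\le1$, then (4) applies to $p=-\frac32e_i+\frac12v$, which lies on a line through $-\frac32e_i\in\Gamma$.

*The pyramid.* Let $v\in\mathbb R^m\setminus\{0\}$. If $v_m\ne0$, the line through $(o,3)$ with direction $v$ enters $\operatorname{int}(P)$ by (ii). If $v_m=0$, we use the section of $P$ at $x_m=2$, which is $\frac23F$. Since $\frac23\Gamma=\mathbb Z^n$, property (iii) gives (3). This proves (a).

Let $\Delta=\operatorname{conv}(\{0\}\cup(F'\times\{3\}))$. An integer point $(x,j)\in\Delta$ with $j\in\{1,2\}$ would give $3x/j\in F'\cap\Gamma$. So every nonzero integer point of $\Delta$ has $x_m=3$, and the same is true in a small neighborhood of $\Delta$.

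Let $w^1,\dots,w^m$ be the vertices of a slight dilation of $F'\times\{3\}$ about a point of its relative interior. Let $w^{m+1}=-\epsilon(w^2+\dots+w^m)$ with $\epsilon>0$ small. Then (b) holds by construction, and (c) holds because $\Sigma$ lies in that neighborhood. □

**Theorem 2.** *Let $m\ge3$. For each $f\in U$ there are a lattice-free simplex $L$ with $f\in\operatorname{int}(L)$ and a constant $c>0$, both independent of $k$, such that*

$$\Pr[\,C_L\text{ has infinite lattice rank}\mid f\,]\ge1-2me^{-ck}.$$

*Proof.* We first move $f$ into $\operatorname{int}(P)$ by an affine unimodular map.

If some coordinate of $f$ is irrational, we may assume it is $f_m\in(0,1)$. The maps $x_i\mapsto x_i+n_ix_m+n_i'$, with $i<m$ and $n_i,n_i'\in\mathbb Z$, then bring $f$ into any open subset of the hyperplane $x_m=f_m$.

Otherwise $f$ has finite order $\nu\ge2$ in $\mathbb R^m/\mathbb Z^m$. The group $SL_m(\mathbb Z)$ acts transitively on the elements of order $\nu$, and $(o,3)/\nu\in\operatorname{int}(P)$ is one of them.

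Let $L$ be the preimage of $\Sigma$ under the chosen map. In each of the two facets in Lemma 3(b), choose a small relatively open patch near each of its $m$ vertices. If all $2m$ patches contain boundary points, then the convex hull of these points contains the copy of $P$, and Lemma 2 applies. A single ray hits a given patch with probability at least some $c>0$. The union bound completes the proof. □

## 4 Total Probabilities

We now let $f$ be random as well, and we allow $L$ to depend on the whole instance. The probability of infinite rank then equals one as soon as $m\ge3$ and $k\ge m+1$.

### 4.1 At least three rows and more rays than rows

Let $\bar f$ be the midpoint of the edge $[w^1,w^{m+1}]$ of $\Sigma$, and let $\bar r^i$ be a positive multiple of $w^i-\bar f$. After exchanging $w^2$ and $w^3$ if necessary, we can choose the multiples so that

$$\bar R=(\bar r^1,\dots,\bar r^m)\text{ has determinant }1,\qquad\bar r^{m+1}=-\bar r^1.$$

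The fact that these two rays are opposite will let us reach this configuration from almost every instance.

**Lemma 4.** *There is an open neighborhood $\mathcal N$ of $(\bar f,\bar r^1,\dots,\bar r^{m+1})$ with the following property. Every instance with $(f,r^1,\dots,r^{m+1})\in\mathcal N$, whatever its other rays, has a lattice-free simplex $L$ with $f\in\operatorname{int}(L)$ such that $C_L$ has infinite lattice rank.*

*Proof.* Let $\ell_i$ be the barycentric coordinate of $\Sigma$ that belongs to $w^i$. Then $\ell_{m+1}$ vanishes on $x_m=3$, and $\ell_1$ is linear because it vanishes at $0$. Choose $\eta>0$ so that $\Sigma^+=\{x:\ell_i(x)\ge-2\eta\text{ for all }i\}$ has the same integer points as $\Sigma$.

For $1\le i\le m$, let $b^i$ be the point where the half-line $f+\mathbb R_+r^i$ meets $x_m=3$. Let $\ell$ be the linear function with $\ell(b^1)=1$ and $\ell(b^2)=\dots=\ell(b^m)=0$. Let $b^{m+1}$ be the point where $f+\mathbb R_+r^{m+1}$ meets $\ell=0$.

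Since $\ell_1(\bar f)=\ell_{m+1}(\bar f)=1/2$, these intersections are transversal at the reference data. They are therefore well defined and continuous nearby. At the reference data, $b^i=w^i$ and $\ell=\ell_1$. Put

$$L=\{x:\ \ell(x)\ge0,\quad\ell_{m+1}(x)\ge0,\quad\ell_i(x)\ge-\eta\ \ (2\le i\le m)\}.$$

If $\mathcal N$ is small, then $L$ is a simplex contained in $\Sigma^+$, with $f$ in its interior and $b^1,\dots,b^{m+1}$ on its boundary. By Lemma 3(c), each integer point of $L$ satisfies $\ell=0$ or $\ell_{m+1}=0$, so $L$ is lattice-free.

By Lemma 3(b) and continuity of barycentric coordinates within each of the two hyperplanes,

$$F\times\{3\}\subseteq\operatorname{conv}\{b^1,\dots,b^m\},\qquad0\in\operatorname{conv}\{b^2,\dots,b^{m+1}\}.$$

Lemma 2 now applies. □

Let $G$ be the group of affine maps $u\mapsto f+Ru$ of $\mathbb R^m$ with $\det R=1$. Let $G_{\mathbb Z}$ be the subgroup with integer entries, and let $d=\operatorname{diag}(2^{1-m},2,\dots,2)\in G$. We need a standard recurrence property.

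**Lemma 5.** *Let $V\subseteq G$ be open and nonempty. For almost every $g\in G$ there are infinitely many integers $t\ge0$ with $gd^t\in G_{\mathbb Z}V$.*

*Proof.* See Appendix B. □

We can now prove the main result.

**Theorem 3.** *Let $m\ge3$ and $k\ge m+1$. There is an open set $\mathcal O$ of instances, with complement of Lebesgue measure zero, such that every instance in $\mathcal O$ has a lattice-free simplex whose cut has infinite lattice rank. In the input model, the instance lies in $\mathcal O$ with probability one.*

*Proof.* Let $\mathcal O$ be the set of instances equivalent to one with $(f,r^1,\dots,r^{m+1})\in\mathcal N$. It is open, and it has the stated property by Lemma 4. It is also invariant under scaling the rays, so the last assertion follows once we show that it has full measure.

Choose an open neighborhood $V\subseteq G$ of $(\bar f,\bar R)$ and a number $\delta>0$ such that

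$$(f',R')\in V,\quad\|c'+e_1\|<\delta\quad\Longrightarrow\quad(f',R'e_1,\dots,R'e_m,R'c')\in\mathcal N. \tag{5}$$

For almost every instance, any $m$ of the first $m+1$ rays are linearly independent. Their linear dependence then has only nonzero coefficients, and two of these have the same sign. Number the corresponding rays $1$ and $m+1$. After exchanging $r^2$ and $r^3$ if necessary and scaling $r^1$, we have

$$R=(r^1,\dots,r^m),\qquad\det R=1,\qquad r^{m+1}=Rc,\qquad c_1<0.$$

There are finitely many numberings, and for each of them the map from instances to $g=(f,R)\in G$ is a smooth submersion. Hence, for almost every instance, $g$ satisfies the conclusion of Lemma 5.

So for arbitrarily large $t$ there is $\gamma\in G_{\mathbb Z}$, with linear part $M$, such that $(f',R')=(\gamma(f),MRd^t)$ lies in $V$. The columns of $R'$ are positive multiples of $Mr^1,\dots,Mr^m$. Moreover, $Mr^{m+1}=R'd^{-t}c$, and

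$$\frac{d^{-t}c}{2^{(m-1)t}|c_1|}=\Big(-1,\ 2^{-mt}\frac{c_2}{|c_1|},\ \dots,\ 2^{-mt}\frac{c_m}{|c_1|}\Big)\longrightarrow-e_1.$$

For large $t$, (5) shows that applying $\gamma$ and scaling the rays brings the instance into $\mathcal N$. Thus it belongs to $\mathcal O$. □

The result does not come from irrationality of the data, nor from unboundedness of $X_{LP}$, as the next two corollaries show.

**Corollary 1.** *Let $m\ge3$ and $k\ge m+1$, and round the entries of a random instance to $\beta$ binary places. As $\beta\to\infty$, the probability that $\operatorname{conv}(X)$ has a facet of infinite lattice rank tends to one.*

*Proof.* Since $\mathcal O$ is open, almost every instance stays in $\mathcal O$ under all sufficiently fine roundings. For a rational instance in $\mathcal O$, the set $\operatorname{conv}(X)$ is a polyhedron of the same dimension as $X_{LP}$. If all its facets had finite lattice rank, so would every valid inequality. □

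**Corollary 2.** *Let $m\ge3$, $l\ge1$ and $n\ge m+l$. For almost every $(A,b)\in\mathbb R^{n\times(m+l)}\times\mathbb R^n$ such that $K=\{(x,s):A(x,s)\le b\}$ is nonempty, the following holds. Let $\mathbf u$ be uniform on $[0,1]^m$, and consider $\lambda K+(\mathbf u,0)$ with $x\in\mathbb Z^m$ and $s\in\mathbb R^l$. As $\lambda\to\infty$, the probability that this set has a valid inequality of infinite lattice rank tends to one.*

*Proof.* For almost all such data, $K$ has a vertex at which exactly $m+l$ constraints are tight, with nonsingular matrix $A_B$. Take their slacks as the variables $y$. Dropping the other constraints gives (1) with $k=m+l$. Its rays are the $x$-parts of the columns of $-A_B^{-1}$, and $f$ is uniform modulo $\mathbb Z^m$.

Matrix inversion preserves null sets. By Theorem 3 and Fubini's theorem, for almost every $A$ and every $B$, the instance lies in $\mathcal O$ for almost every $f$.

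The proof of Lemma 2 works for any convex subset of $X_{LP}$ that contains $(f,0),q^1,\dots,q^N$. The $y$-parts of these points can be chosen periodic and locally bounded in $f$. By compactness, they have a common bound outside a set of $f$ of arbitrarily small measure. The dropped constraints have slack proportional to $\lambda$ at the vertex, so they hold at these points once $\lambda$ is large. □

Theorem 3 has two limitations. For small $k$ the simplex may be very thin, and we obtain no rate of convergence in the corollaries. Also, the theorem concerns the description of the hull and says nothing about a random objective function. For rational data the split closures still converge to the hull in the limit [13].

### 4.2 The remaining cases

Neither hypothesis of Theorem 3 can be weakened.

**Theorem 4.** *If $m=2$ or $k\le m$, there is an open set of instances of full measure in which every rational instance has finite split rank.*

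*Proof.* For $k\le m$, take the instances with linearly independent rays. Then $y$ is an affine function of $x$ on $X_{LP}$, so (1) is a pure integer set. Rational polyhedra have finite Chvátal rank [19], and Chvátal cuts are split cuts.

Now let $m=2$ and $k\ge3$. Dey and Louveaux [14, Theorem 3.1] proved that, for rational data, a nontrivial facet $\sum_j\alpha_jy_j\ge1$ has finite split rank unless

$$\operatorname{conv}\big(\{f\}\cup\{f+r^j/\alpha_j:\alpha_j>0\}\big)+\operatorname{cone}\{r^j:\alpha_j=0\}$$

is a type 1 triangle. Call an instance *aligned* if some type 1 triangle contains $f$ and has each vertex on a half-line $f+\mathbb R_+r^j$. A rational instance that is not aligned therefore has finite split rank. The instances that are not aligned and have no two parallel rays form a set of full measure. It remains to show that this set is open.

Suppose that aligned instances converge to an instance with $f\notin\mathbb Z^2$ and no two parallel rays. If their triangles have bounded diameter, then one triangle occurs infinitely often, and the limit is aligned.

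Otherwise, along a subsequence, the triangles have area 2 and diameters tending to infinity. They then lie in strips whose widths tend to zero, while their vertices stay a fixed distance away from $f$. The rays through the vertices, of which there are at least two, become parallel in the limit. This is a contradiction. □

## Appendices

## A Proof of Lemma 1

*Proof.* Write $K_t=SC^t(X_{LP})$ and $z=1-\sum_j\psi_{T_1}(r^j)y_j$, so that the cut reads $z\le0$.

(a) By hypothesis, the three vertices of $T_1$ lift to points $q^1,q^2,q^3\in X$ with $z=-\epsilon$. Let $\bar q$ be their average, whose $x$-part is $c=(\frac23,\frac23)$. We claim that if $q\in K_t$ has $x$-part $c$, then $(q+\bar q)/2\in K_{t+1}$.

Only splits with $c$ in their interior need checking. Such a split can be written as $0\le\phi\le1$, where $\phi$ is an integral affine function with $\phi(c)=\frac23$. The values of $\phi$ at the vertices of $T_1$ are congruent modulo 2 and sum to 2. They are therefore even, and one of them, say the first, is at least 2. Then $\phi\ge1$ at $\frac34q+\frac14q^1$, and

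$$\tfrac12(q+\bar q)=\tfrac23\big(\tfrac34q+\tfrac14q^1\big)+\tfrac16q^2+\tfrac16q^3.$$

This proves the claim.

Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $f$. Start from $q=\frac13(f,0)+\frac13\sum_i(1-\lambda_i)q^i$, which has $x$-part $c$. After $t$ steps we obtain a point of $K_t$ with weight $2^{-t}/3$ on $(f,0)$ and the remaining weight on the $q^i$. This point has $z>0$ whenever $2^{-t}/3\ge\epsilon$.

(b) We use the following rule, which follows from convexity of $K_t$. If a linear inequality holds on $K_t$ over both boundary lines of a split, then it holds on $K_{t+1}$ over the strip between them.

Put $\sigma=x_1+x_2$, $u_1=x_1$, $u_2=x_2$, $u_3=2-\sigma$ and $\mu=\epsilon/2\le1/4$. On $X_{LP}$ we have $z\le1$ and $z\le u_i/u_i(f)$. The hypothesis gives

$$\psi_{T_1}(r^j)\ge-(1+\epsilon)\,\frac{r^j_1+r^j_2}{f_1+f_2}$$

for every $j$, and hence $z\le-\epsilon+(1+\epsilon)\sigma/(f_1+f_2)$. In particular,

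$$z\le u_i/2\ \text{ if }u_i\le0,\qquad z\le-2\mu+\sigma/2\ \text{ if }\sigma\le0. \tag{6}$$

For $t\ge1$, we have $z\le2^{1-t}u_i$ on $K_t$ whenever $0\le u_i\le1$. For $t=1$ this follows directly from the rule. For the induction step, note that on the line $u_i=1$ one of the other two $u_j$ is at most $1/2$. So $z\le2^{-t}$ on that line, and the rule applies again.

Take $t=\lceil\log_2(4/\epsilon)\rceil$. Combining this bound with (6), we have on $K_t$

$$z\le\mu u_i\qquad\text{whenever }u_i\le1. \tag{7}$$

Three more rounds finish the proof.

1. On $K_t$, the inequality $z\le\mu(\sigma-1+x_1)$ holds over the lines $\sigma=1$ and $\sigma=0$. For $\sigma=1$, use (7) if $x_1\le1$ and $z\le0$ otherwise. For $\sigma=0$, use $z\le-2\mu$ if $x_1\ge0$, and otherwise average this with $z\le x_1/2$. Hence the inequality holds on $K_{t+1}$ for $0\le\sigma\le1$.

2. On $K_{t+1}$, the inequality $z\le\mu(\sigma-1)$ holds over the lines $x_1=0$ and $x_1=1$. For $x_1=0$, use step 1 if $0\le\sigma\le1$ and (6) otherwise. For $x_1=1$, it reads $z\le\mu x_2$, which follows from (7) if $x_2\le1$ and from $z\le0$ otherwise. Hence it holds on $K_{t+2}$ for $0\le x_1\le1$.

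3. Since $z\le0$ outside $T_1$, step 2 gives $z\le0$ on $K_{t+2}$ whenever $\sigma\le1$. The same holds when $\sigma\ge2$. The split $1\le\sigma\le2$ then gives $z\le0$ on $K_{t+3}$.

Thus $\rho\le t+3\le\log_2(1/\epsilon)+6$. □

## B Proof of Lemma 5

*Proof.* The space $G_{\mathbb Z}\backslash G$ is a torus bundle over $SL_m(\mathbb Z)\backslash SL_m(\mathbb R)$. It carries a probability measure of full support that is invariant under right multiplication by $G$. We show that $d$ acts ergodically, using Mautner's argument (see [4]).

The group $G$ acts on $L^2(G_{\mathbb Z}\backslash G)$ by a strongly continuous unitary representation. Let $\phi$ be fixed by $d$, and suppose that $d^thd^{-t}$ tends to the identity as $t\to+\infty$ or as $t\to-\infty$. Then

$$\|h\phi-\phi\|=\|d^thd^{-t}\phi-\phi\|\longrightarrow0,$$

so $h$ fixes $\phi$. Such elements $h$ include the translations along the coordinate axes and the elementary matrices $I+sE_{1j}$ and $I+sE_{j1}$ for $j\ge2$. These generate $G$, so $\phi$ is constant and $d$ is ergodic.

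The image of $V$ in $G_{\mathbb Z}\backslash G$ has positive measure. By Birkhoff's ergodic theorem, almost every forward orbit of $d$ visits it infinitely often. □
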